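# The Exact Range of Sustainable Fanouts in a Repeated Epidemic Dissemination Game, With and Without a Mediator

Claude

*Autonomous unpublished manuscript*

## Abstract

We study eager-push epidemic dissemination among $n$ rational, non-colluding peers. The network is complete and synchronous, links are reliable and private, and peers pay for every bit they send. An obedient source emits $\nu$ events per stage, each worth $\beta$, and stages are discounted by $\delta$. Vilaça and Rodrigues showed that the utility $\bar u(f)$ of the protocol with fanout $f$ can be approximated in Sequential Equilibrium. They need a trusted mediator, cryptography, a constant-factor margin of benefit over cost, and large values of both $\nu$ and $\delta$.

We determine exactly which fanouts can be sustained when $H=\delta\nu/(1-\delta)$ is large relative to the other parameters, and we use no cryptography. With no mediator, and a source that takes no part in monitoring, the protocol can be sustained if and only if $\bar u(f)>\beta f/n$. Monitoring then costs $O(\log H/H)$ per event. With a mediator whose own traffic is not charged, it can be sustained if and only if $\bar u(f)>0$, and every peer obtains exactly $\bar u(f)$. The strategies are optimal under every belief system. They run the unmodified protocol on the equilibrium path. Off the path, a node may have to send up to $n$ copies of an event.

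## 1. Introduction

In epidemic dissemination [2], a source hands each event of a stream to $f$ random peers, and a peer that sees an event for the first time relays it to $f$ random peers. Receiving an event is worth $\beta$ and sending a copy costs $\gamma$. Relaying brings no direct return, so a rational peer relays only if its future service depends on it.

BAR Gossip and FlightPath [11, 12] create this dependence through pairwise exchanges. LiFTinG [6] detects free-riders by cross-checking reports, without an equilibrium analysis. Vilaça and Rodrigues studied punishments in the repeated dissemination game, first assuming that accusations are propagated faithfully [14], and then with costly and strategic monitoring [15]. Their later work [16] treats pairwise exchanges in dynamic networks.

The main theorem of [15] is the strongest result we know for the present game. It gives a Sequential Equilibrium (SE) whose utility approaches the utility $\bar u(f)$ of the protocol. It requires $\beta>c\gamma f$ for a constant $c$, which the authors note can be brought down to at most $3$. Both $\delta$ and $\nu$ must be large, and the loss is $O(\log\nu/\sqrt\nu)$ for the parameters chosen there. Players must be computationally bounded, and a trusted mediator is needed. Distributing the mediator is named in [15] as the main way to improve the result.

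General Folk Theorems with private monitoring [3, 7, 8, 10, 13] do not settle this question. They describe payoffs of simultaneous-move games as $\delta\to1$, under conditions on the signals, and those that use messages take them to be free.

**Goal:** We want the exact conditions under which the protocol is played in equilibrium, with and without a mediator, by peers of unlimited computing power.

**Challenges:** Three difficulties arise when the mediator and the ciphers are removed.

*Challenge 1: Rational judges.* A peer that issues verdicts can lie, stay silent, or tell different peers different things.

*Challenge 2: Collateral damage.* Excluding a peer changes the service that the others receive, and so gives them a stake in the verdict.

*Challenge 3: No slack.* Near the threshold, an honest peer earns barely more than a free-rider. Punished peers must still be induced to work without being overpaid.

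**Summary of Contributions:** Let $H=\delta\nu/(1-\delta)$. With the other parameters fixed, we prove the following.

1. Without a mediator, if $\bar u(f)>\beta f/n$ and $H$ is large, the protocol is played in an SE with loss $O(\log H/H)$ (Theorem 2.2).
2. With a mediator, if $\bar u(f)>0$ and $H$ is large, the protocol is played in an SE with no loss to the peers (Theorem 2.3). In particular, $c=1$ suffices.
3. Both conditions on $\bar u(f)$ are necessary even for Nash Equilibrium, and so is a lower bound on $H$ (Theorem 2.4).

Thus either patience or a long stream is enough. The results cover $\nu=1$ with $\delta$ near $1$, and any fixed $\delta>0$ with $\nu$ large. Unlike those of [15], our punishments may require a node to send up to $n$ copies of one event.

Several ingredients are borrowed. Belief-free equilibria are developed in [5]. Letting a neighbour's good or bad state control a player's continuation utility comes from Hörner and Olszewski [7]; see also [13]. Making a reporter indifferent to its report goes back to [3, 8], and rare random audits appear in [1]. Splitting a repeated game into interleaved copies is due to Ellison [4]. From [15] we take sampled, fixed-length reports and the tie-breaking argument behind Lemma 4.3. What we add is an exact accounting of costly messages from one sampled event, and a way of excluding peers that leaves every other peer at least $\bar u(f)$.

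**Paper Organisation:** Section 2 gives the model and the theorems. Section 3 describes the mechanisms, and Section 4 analyses them. Section 5 discusses limitations. Appendix A proves a comparison lemma for the dissemination process.

## 2. Model

There are $n\ge2$ *peers*, numbered $1,\dots,n$ modulo $n$, and a *source*, numbered $0$. Any two nodes share a reliable, authenticated and private link. Time runs in synchronous rounds. Peers are rational, have perfect recall and do not collude. The source is obedient, and we consider only histories in which it has obeyed.

A stage has at least $\nu+\rho$ rounds, where $\rho\ge2$. One event is introduced in each of its first $\nu$ rounds. An event has *age* $1$ in the round of its introduction and expires after age $\rho$. We number the events of all stages $k=1,2,\dots$. Event $k$ has a content $e_k\in\{0,1\}^\ell$, drawn from an arbitrary distribution. A *copy* of $k$ consists of its identifier and an $\ell$-bit string. It is *genuine* if that string is $e_k$.

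In one round, a message on a link holds at most one copy of each live event, and a monitoring string. The length of strings has a finite bound, large enough for those defined below.

The *protocol with fanout* $f\in\{1,\dots,n-1\}$ works as follows. At age $1$, the source sends a genuine copy to $f$ peers, the *seeds*. A peer whose first reception is at age $r<\rho$ relays the copy at age $r+1$ to $f$ other peers, its *targets*. If several copies arrive at age $r$, it relays the one from the lowest-numbered sender. All seed and target sets are uniform and independent.

An *oblivious* source does only what the protocol says and ignores all incoming messages. A *mediator* is a source that follows any rule chosen by the designer. In [15] the source can also be drawn as a target. Our results for a mediator, and their proofs, hold unchanged under that convention, with $f\le n$.

### 2.1 Utility

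A peer pays $\alpha>0$ per monitoring bit and $\gamma\ge\alpha\ell$ per copy. As in [15], it gains $\beta$ from event $k$ if it receives a genuine copy without having sent one in an earlier round. Let $\pi_i(k)$ be the gain of $i$ from $k$, minus the cost of the copies of $k$ that it sends.

The total utility $U_i$ adds all gains and costs, those of stage $j$ being multiplied by $\delta^{j-1}$, where $0<\delta<1$. Event $k$ therefore has *weight* $w_k=\delta^{\lceil k/\nu\rceil-1}$. The *average utility* is $(1-\delta)\mathbb E[U_i]/\nu$.

Under the protocol, let $q$ be the probability that a given peer receives an event, and $q^-$ the probability that it does so before age $\rho$. The utility of the protocol is

$$\bar u=\bar u(f)=\beta q-\gamma f q^-.$$

We have $q(\beta-\gamma f)\le\bar u<\beta$. If $\rho>n$, expiry never interrupts the process, so $q^-=q$ and $\bar u=q(\beta-\gamma f)$, the expression used in [15].

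### 2.2 Notion of Equilibrium

A history lists all messages and chance moves up to the end of some round. The strategy of a peer depends only on what that peer has observed.

**Definition 2.1.** A profile $\sigma$ is a *belief-free equilibrium* if, for every history $h$, peer $i$ and strategy $\sigma_i'$, even one that observes the whole history,

$$\mathbb E^{\sigma}[U_i\mid h]\ \ge\ \mathbb E^{(\sigma_i',\sigma_{-i})}[U_i\mid h].$$

A profile *implements fanout* $f$ if, when it is followed from the start, the copies sent have exactly the joint distribution that they have under the protocol.

Averaging over $h$ shows that a belief-free equilibrium is sequentially rational under every belief system. Consistent beliefs exist: there are countably many information sets, each finite, so the beliefs induced by fully mixed profiles tending to $\sigma$ converge along a subsequence. Hence a belief-free equilibrium is an SE [9].

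### 2.3 Central Claim

Put

$$H=\frac{\delta\nu}{1-\delta},\qquad g=\bar u-\frac{\beta f}{n},\qquad A=2\beta+\gamma n.$$

**Theorem 2.2 (No mediator).** *Let the source be oblivious and let $g>0$. Define*

$$M=\Big\lfloor \frac{gH}{8A}\Big\rfloor,\qquad \kappa=n\big[4\rho(\gamma+\alpha)+\alpha(2n+2+\lceil\log_2M\rceil)\big].$$

*If $M\ge\rho+2$ and $M\ge16\kappa/g$, then some belief-free equilibrium implements fanout $f$ and gives every peer an average utility in $[\bar u-2\kappa/M,\ \bar u]$.*

With the other parameters fixed, these conditions hold for all large $H$, and $2\kappa/M=O(\log H/H)$.

**Theorem 2.3 (Mediator).** *Suppose that $\bar u>0$ and*

$$H\ \ge\ \max\Big\{\frac{4A(\rho+2)}{\bar u},\ \frac{8n\rho(\gamma+\alpha)}{\beta-\bar u}\Big\}.$$

*Then there are a mediator and a belief-free equilibrium that implements fanout $f$ and gives every peer an average utility of exactly $\bar u$.*

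**Theorem 2.4 (Necessity).** *Suppose that a Nash Equilibrium implements fanout $f$. If the source is oblivious, then $gH\ge\gamma f$. If it is a mediator, then $\bar uH\ge\gamma f$.*

For $\rho>n$, the exact conditions for sustaining fanout $f$ at large $H$ are therefore

$$\beta>\gamma f\ \ \text{with a mediator},\qquad\quad \beta>\frac{q}{q-f/n}\,\gamma f\ \ \text{with an oblivious source}.$$

In [15], $\gamma$ grows with $\log\nu$ because copies carry identifiers. Theorem 2.3 covers this case: if $\beta\ge c\gamma f$ for any $c>1$, its threshold on $H$ is bounded in terms of $n$, $\rho$ and $c$ alone.

## 3. Monitoring Mechanism

Sections 3.1–3.3 define the mechanism for Theorem 2.2, and Section 3.4 the one for Theorem 2.3. Neither adds rounds to the game.

Peer $i+1$ is the *monitor* of peer $i$, and assigns it a *standing*, Good or Bad. The standing fixes what $i$ can expect per event, apart from monitoring costs:

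$$v(\mathrm{Good})=\bar u,\qquad v(\mathrm{Bad})=\beta f/n.$$

A Good peer is charged for what it saves, through a chance of becoming Bad. A Bad peer is refunded for its work, through a chance of becoming Good. Any windfall from the exclusion of other peers is also charged. As a result, no peer has a stake in the standing of another.

### 3.1 Epochs and Reviews

*Epoch* $t\ge1$ is the set $E_t=\{(t-1)M+1,\dots,tM\}$ of events. It may be a small part of one stage or span many stages. The odd epochs form one *lane*, and the even epochs another. Define

$$W_t=\sum_{k\in E_t}w_k,\qquad F_t=W_{t+2}+W_{t+4}+\cdots .$$

The rounds in which the last three events of epoch $t+1$ are introduced form a *review*. We call them the *query*, *report* and *verdict* rounds. This review *closes* epoch $t$ and *opens* epoch $t+2$. Since $M\ge\rho+2$, all events of epoch $t$ have expired before it begins.

In the query and verdict rounds, each peer must send a string to every other peer. In the report round, it must send one to every other peer except its own monitor. Each required string has a fixed length. A string of another length, or one that was not required, is *junk* and is ignored. A required string that does not arrive is *omitted*, and is read as all zeros.

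Let $C_t$ be the discounted cost of the strings required of one peer in the review that opens epoch $t$, with $C_1=C_2=0$. Let $O_i^t\in[0,C_t]$ be the discounted cost of those that $i$ omits.

### 3.2 Ring Relay

Peers are excluded by switching to a simpler relay rule, in which each seed serves the next $L$ peers. The probability that $L+1$ given peers include no seed is

$$m(L)=\binom{n-L-1}{f}\Big/\binom nf .$$

**Lemma 3.1.** *Some $L\in\{0,\dots,n-1\}$ satisfies $\beta(1-m(L))-\gamma fL/n\ge\bar u$.*

The proof is in Appendix A. We fix such an $L$.

### 3.3 Strategy

#### 3.3.1 State

In epoch $t$, each peer $l$ holds a verdict $y^t(j,l)\in\{\mathrm{Good},\mathrm{Bad}\}$ on each peer $j$. In epochs $1$ and $2$, all verdicts are Good. Later, $y^t(j,l)$ is the bit that $l$ received from $j+1$ in the review that opened epoch $t$, with $0$ meaning Good. The monitor $j+1$ itself holds the verdict that $j$ received from it.

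The standing of $j$ is $x_j^t=y^t(j,j)$. *Row $j$ is unanimous* if $y^t(j,l)$ does not depend on $l$.

For the events of epoch $t$, peer $l$ is in one of two modes.

- **Gossip mode**, if all the verdicts it holds are Good. It follows the protocol.
- **Ring mode**, otherwise. If $l$ is a seed, then at age $\rho$ it sends the source's copy to those of $l+1,\dots,l+L$ that it holds to be Good. It sends no other copies.

These prescriptions ignore any earlier deviations by $l$. In particular, a missed relay is not made up later.

The *trace* of an event on a link records, for each age and direction, the content of the copy sent, if any. It takes $2\rho(\ell+1)$ bits and is known to both endpoints.

#### 3.3.2 Transition Rules

Fix a peer $i$ and an event $k\in E_t$. Let $p_a$ be the number of copies of $k$ that its mode prescribes at age $a$, given what it has received. Let $c_a$ be the number it sends. Define

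$$\mathit{due}=\sum_a p_a,\qquad \mathit{done}=\sum_a\min(c_a,p_a),\qquad \mathit{extra}=\sum_a\max(c_a-p_a,0).$$

Let $\mathit{early}$ be the indicator that $i$ earns $\beta$ from $k$ in the round of its first reception of $k$. Let $\mathit{late}$ be the indicator that it earns $\beta$ only in a later round, which can happen when forged copies circulate. Then

$$\pi_i(k)=\beta(\mathit{early}+\mathit{late})-\gamma(\mathit{done}+\mathit{extra}).$$

For $x_i^t=\mathrm{Good}$, define the *windfall* $\theta$ as follows.

- If all rows are unanimous and Good, then $\theta=0$.
- If all rows are unanimous and some row is Bad, then $\theta=\beta(1-m(L))-\gamma fG/n-\bar u$, where $G$ is the number of Good peers among $i+1,\dots,i+L$.
- If some row is not unanimous, then $\theta=\beta-\bar u$.

By Lemma 3.1, $0\le\theta\le\beta$. The table defines the *score* $s_i(k)$ and shows its sum with the payoff.

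| Case | $s_i(k)$ | $\pi_i(k)+s_i(k)$ |
|---|---|---|
| (G) $x_i^t$ is Good | $-\gamma(\mathit{due}-\mathit{done})-\beta\,\mathit{late}-\theta$ | $\beta\,\mathit{early}-\gamma\,\mathit{due}-\gamma\,\mathit{extra}-\theta$ |
| (B1) $x_i^t$ is Bad, row $i$ unanimous | $\gamma\,\mathit{done}$ | $\beta(\mathit{early}+\mathit{late})-\gamma\,\mathit{extra}$ |
| (B2) $x_i^t$ is Bad, row $i$ not unanimous | $\gamma\,\mathit{done}+\beta(1-\mathit{late})$ | $\beta\,\mathit{early}-\gamma\,\mathit{extra}+\beta$ |

The utility promised from epoch $t$ onwards, within its lane, is

$$V_t(\mathrm{Good})=\bar u\,(W_t+F_t)-(C_t+C_{t+2}+\cdots),\qquad V_t(\mathrm{Bad})=\frac{\beta f}{n}(W_t+F_t).$$

Let $\Delta_t=V_t(\mathrm{Good})-V_t(\mathrm{Bad})$. Note that

$$V_t(x)-V_{t+2}(x)=v(x)W_t-C_t\,\mathbf 1[x=\mathrm{Good}].\tag{1}$$

If the monitor samples event $K\in E_t$, the *transfer* to $i$ is

$$\tau=W_t\,s_i(K)-O_i^t+C_t\,\mathbf 1[x_i^t=\mathrm{Bad}].\tag{2}$$

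The monitor pays it by reversing the standing of $i$ with probability $|\tau|/\Delta_{t+2}$. Proposition 4.1 shows that this is a probability.

#### 3.3.3 Strategy Definition

Under the profile $\sigma$, peers send copies according to their modes and never send junk. In the review that closes epoch $t$, the following takes place for every $i$.

1. **Query.** Monitor $i+1$ draws $K\in E_t$ with $\Pr[K=k]=w_k/W_t$. It sends the position of $K$ in $E_t$ to all other peers, using $\lceil\log_2M\rceil$ bits. A position out of range is read as the first one. From then on, the monitor uses the position as received by $i$.

2. **Report.** Each $j\notin\{i,i+1\}$ sends to $i+1$:
   - the traces of the event it was asked about, on its links with $i$ and with the source;
   - the $2(n-1)$ verdict bits that it sent and received for epoch $t$;
   - three bits saying which strings $i$ omitted towards $j$ in the review that opened epoch $t$.

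   For $t\le2$, the last two items are zeros.

3. **Verdict.** The monitor computes $\tau$ from these reports and its own corresponding records, as explained in Lemma 4.2. If they fit no history, it takes $\tau=0$. It draws the new standing and sends it, as one bit, to all other peers.

One review thus requires at most $4\rho(\ell+1)+2n+2+\lceil\log_2M\rceil$ bits per outgoing link. Its undiscounted cost to a peer is at most $\kappa$.

### 3.4 Strategy with a Mediator

We use the same epochs, lanes and review rounds, now with $M=\lfloor\bar uH/(4A)\rfloor$. There are no monitors or verdicts. Each lane is *active* until the source *stops* it.

In an active lane, the source picks the seeds as usual. At age $1$ it also sends each peer an independent, uniform target set. A peer follows the protocol with the set it was given. If it was given none, it sends no copy of that event.

In the query round that closes an active epoch $t$, the source draws $K_t\in E_t$ with probabilities $w_k/W_t$. It sends each peer $K_t$, together with the traces of $K_t$ that the peer's $n$ links would carry if everyone had obeyed. In the report round, a peer whose actual traces differ sends them to the source, using $2n\rho(\ell+1)$ bits. Otherwise it stays silent. All other strings sent by peers are junk.

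If no report arrives and the source's own traces of $K_t$ are as expected, the lane stays active. Otherwise it is stopped for good, and the source computes, for each $i$,

$$Z_i=\bar uF_t+W_t\,s_i(K_t)+R_i .\tag{3}$$

Here $R_i$ is the discounted cost of the report of $i$, or $0$ if it sent none. The score is that of case (G) with $\theta=0$. The source evaluates it on the traces supplied by the *other* endpoints of the links of $i$, reading silence as the expected trace.

In a stopped lane, the source sends no target sets or queries. It sends each remaining event of the lane to $i$, at age $1$, with probability $Z_i/(\beta F_t)$.

## 4. Analysis

We first check that the transfers are feasible. We then establish what a peer can and cannot influence, compare utilities, and prove the theorems. Unless stated otherwise, we refer to the mechanism without a mediator.

Let $S_t=\sum_{u\ge t}W_u$ for $t\ge1$, and $S_0=S_1=\nu/(1-\delta)$.

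**Proposition 4.1.**

1. *For any epoch length $M\le H/6$, we have $F_t\ge S_{t-1}/4$ and $W_t\le(4M/H)F_t$.*
2. *Under the hypotheses of Theorem 2.2, $\sum_{u\ge t}C_u\le(2\kappa/M)S_{t-1}$ and $\Delta_{t+2}\ge AW_t+C_t$.*
3. *Under the same hypotheses, the transfer (2) always lies in $[-\Delta_{t+2},0]$ if $x_i^t$ is Good, and in $[0,\Delta_{t+2}]$ if it is Bad.*

*Proof.* (1) Let $k$ be the first event of epoch $t$. The events of all later stages have total weight $Hw_k$. Hence $W_t\le Mw_k\le(M/H)S_t$, and $S_{t+1}\ge\frac56S_t$. Since $W_t$ is non-increasing,

$$F_t\ge\tfrac12S_{t+2}\ge\tfrac12\big(\tfrac56\big)^3S_{t-1}\ge\tfrac14S_{t-1}.$$

Both claims follow.

(2) Since $g\le\beta\le A/2$, we have $M\le H/16$, so part 1 applies. In the review that opens epoch $u\ge3$, each round has a discount factor at most the weight of the $(M-2)$-th event of epoch $u-1$. As $M\ge4$,

$$C_u\le\frac{\kappa W_{u-1}}{M-2}\le\frac{2\kappa W_{u-1}}{M}.$$

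Summing gives the first claim. By part 1 and the hypotheses,

$$\sum_{u\ge t}C_u\le\frac{8\kappa}{M}F_t\le\frac g2F_t,\qquad AW_t\le\frac{4AM}{H}F_t\le\frac g2F_t .$$

The second claim follows, because $\Delta_{t+2}=gF_t-(C_{t+2}+C_{t+4}+\cdots)$.

(3) We have $0\le\mathit{done}\le\mathit{due}\le n$ and $0\le\theta\le\beta$. So the score lies in $[-A,0]$ in case (G), and in $[0,A]$ in the other two cases. Now use $0\le O_i^t\le C_t$ and part 2. ∎

For the rest of the analysis, fix a peer $i$ and a history $h$, which may contain any number of deviations by any peers. All other peers follow $\sigma$ after $h$. We write $\mathbb E$ for expectation given $h$ when $i$ follows $\sigma_i$, and $\mathbb E'$ when it follows an arbitrary $\sigma_i'$.

### 4.1 Correctness

**Lemma 4.2.** *Consider the review that closes epoch $t$.*

**M1.** *If it has not begun in $h$, then*

$$\mathbb E'\big[V_{t+2}(x_i^{t+2})\big]=\mathbb E'\Big[V_{t+2}(x_i^t)+\sum_{k\in E_t}w_ks_i(k)-O_i^t+C_t\mathbf 1[x_i^t=\mathrm{Bad}]\Big].$$

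**M2.** *If it has begun in $h$, then the distribution of $x_i^{t+2}$ does not depend on $\sigma_i'$.*

*Proof.* **M1.** The monitor has the true records of all peers other than $i$. Every verdict travelled on a link with an endpoint other than $i$, so the monitor knows all of $y^t$. This includes the mode of $i$. It also knows $O_i^t$, and the traces of $K$ on all links between $i$ and other peers.

Peer $i$ is a seed of $K$ exactly when only $f-1$ other peers are seeds. In that case its first reception is at age $1$, and $\mathit{late}=0$. Otherwise, the record of a seed reveals $e_K$, so the monitor can tell which copies were genuine. We treat anything that $i$ sends to the oblivious source as junk. It does not count towards $\mathit{done}$, and any benefit that it forfeits is counted as part of its cost. In both cases, then, the monitor obtains the true value of (2).

By Proposition 4.1(3), reversing the standing with probability $|\tau|/\Delta_{t+2}$ changes $V_{t+2}$ by $\tau$ in expectation. Finally, all scores of the epoch are fixed before $K$ is drawn, so $W_ts_i(K)$ has conditional mean $\sum_kw_ks_i(k)$.

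**M2.** The monitor uses no report from $i$. Each report that it does use is either already in $h$, or a function of records that were complete by the end of the query round. Its own relevant records were also complete by then. ∎

The next lemma says that premature or forged copies cannot help their sender.

**Lemma 4.3.** *Let $k\in E_t$, and suppose that $y^t$ is determined by $h$. Fix $e_k$, the seeds of $k$, and the target sets for $k$ that the other peers will use after $h$. Among all behaviours of $i$ after $h$, following $\sigma_i$ simultaneously*

**D1.** *minimises* $\mathit{extra}$;

**D2.** *minimises* $\mathit{due}$;

**D3.** *maximises* $\mathit{early}$.

*The same holds in the mechanism with a mediator, if $h$ determines that epoch $t$ is active.*

*Proof.* The terms of $\mathit{extra}$ for ages within $h$ are fixed. The later terms are non-negative and vanish under $\sigma_i$. This proves D1.

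If $i$ has received a copy of $k$ in $h$, then $\mathit{due}$ and $\mathit{early}$ are already determined. Assume that it has not. We compare the *silent run*, in which $i$ sends no copy of $k$ after $h$, with an arbitrary *deviating run*. Let $r_j$ and $r_j'$ be the ages at which peer $j$ first receives $k$ in these two runs, or $\infty$ if it never does. Following $\sigma_i$ agrees with the silent run through age $r_i$, so it gives the same $\mathit{due}$ and $\mathit{early}$.

Call a node other than $i$ *rigid* if it is the source or is in ring mode. A rigid node sends the same copies of $k$ in both runs.

*Claim 1. If $l$ sends a copy to $j$ at age $a$, after $h$, in the silent run, then it sends one to $j$ at some age at most $a$ in the deviating run. Hence $r_j'\le r_j$ for every peer $j$.*

We use induction on $a$. The claim is clear for rigid $l$. Otherwise $l$ is in gossip mode and $r_l=a-1$. If that reception lies in $h$, then $l$ acts identically in both runs. If not, the induction hypothesis gives $r_l'\le a-1$, and this reception also comes after $h$. So $l$ relays to the same targets at age $r_l'+1\le a$. This proves the claim.

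In gossip mode, $\mathit{due}$ equals $f$ if the first reception precedes age $\rho$, and $0$ otherwise. In ring mode, it is the same in both runs. So Claim 1 gives D2.

For D3, suppose that $\mathit{early}=1$ in the deviating run. Then $i$ sends no genuine copy before age $r_i'$, either in $h$ or afterwards.

*Claim 2. Every genuine copy sent after $h$ by a node $l\ne i$, at an age $a\le r_i'$ in the deviating run, is sent on the same link at the same age in the silent run.*

We again use induction on $a$. The claim is clear if $l$ is rigid or its first reception lies in $h$. Otherwise $r_l'=a-1$, and the lowest-numbered sender $p$ to $l$ at that age sent a genuine copy. Since $a-1<r_i'$, we have $p\ne i$. By induction, $p$ sends this copy in the silent run too. Together with Claim 1, this gives $r_l=a-1$.

By Claim 1, any node that sends to $l$ at age $a-1$ in the silent run does so no later in the deviating run. It cannot do so earlier, since $r_l'=a-1$. Hence $p$ is also the lowest-numbered sender in the silent run, and $l$ relays the same copy to the same targets. This proves the claim.

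By Claims 1 and 2, $r_i=r_i'$, and $i$ receives a genuine copy at that age in the silent run. It has sent none before. So $\mathit{early}=1$ there as well. ∎

### 4.2 Utility Analysis

Junk is ignored by everyone and can only cost its sender, and $\sigma_i$ sends none. We therefore leave it out of the accounts. Then $U_i=\sum_tP_t$, where

$$P_t=\sum_{k\in E_t}w_k\pi_i(k)-(C_t-O_i^t).$$

For $k\in E_t$, define the *surplus*

$$X_k=\pi_i(k)+s_i(k)-v(x_i^t).$$

#### 4.2.1 Long-term

**Lemma 4.4.** *Fix a lane, and let $t_0$ be its first epoch whose closing review has not begun in $h$. With $t$ ranging over that lane,*

$$\mathbb E'\sum_{t\ge t_0}P_t=\mathbb E'\big[V_{t_0}(x_i^{t_0})\big]+\sum_{t\ge t_0}\ \sum_{k\in E_t}w_k\,\mathbb E'[X_k].\tag{4}$$

*The first term on the right does not depend on $\sigma_i'$.*

*Proof.* For $t\ge t_0$, M1 and (1) give

$$\mathbb E'\big[P_t+V_{t+2}(x_i^{t+2})-V_t(x_i^t)\big]=\sum_{k\in E_t}w_k\,\mathbb E'[X_k].$$

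Indeed, the two occurrences of $O_i^t$ cancel, and the terms in $C_t$ add up to

$$-C_t+C_t\mathbf 1[x_i^t=\mathrm{Bad}]+C_t\mathbf 1[x_i^t=\mathrm{Good}]=0.$$

Now sum over $t$. The series converge absolutely, because payoffs and scores are bounded and $\sum_t(W_t+C_t)<\infty$. Moreover, $V_t\to0$. This gives (4).

If $t_0\le2$, then $x_i^{t_0}$ is Good. Otherwise the review that closes epoch $t_0-2$ has begun in $h$, and M2 applies. ∎

#### 4.2.2 Short-term

**Lemma 4.5.** *For every event $k$, we have $\mathbb E'[X_k]\le\mathbb E[X_k]$.*

*Proof.* Let $k\in E_t$.

**Case 1: $y^t$ is determined by $h$.** Then $v(x_i^t)$, $\theta$ and the applicable row of the table are fixed. The random choices fixed in Lemma 4.3 can be drawn in advance, with a distribution that does not depend on $\sigma_i'$. In cases (G) and (B2), the claim follows from D1–D3 and the last column of the table.

In case (B1), every other peer holds $i$ to be Bad, so none sends it a copy of $k$ after $h$. The only copy it may still receive is the source's, at age $1$, and that copy earns $\beta$ whatever $i$ does. So $\mathit{early}+\mathit{late}$ does not depend on $\sigma_i'$, and D1 gives the claim.

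**Case 2: the verdict round that opens epoch $t$ is not in $h$.** Let $h'$ be the history at the end of that round. The other peers follow $\sigma$ in it. So every row is unanimous, except possibly row $i-1$, which $i$ sends. In particular, row $i$ is unanimous. We compute $\mathbb E^\sigma[X_k\mid h']$.

- If $x_i^t$ is Bad, case (B1) applies. Peer $i$ earns $\beta$ exactly when it is a seed, and $\mathit{extra}=0$. The expected surplus is $0$.
- If $x_i^t$ is Good and all rows are unanimous, then $s_i(k)=-\theta$. If all peers are Good, the mean of $\pi_i(k)$ is $\bar u$. Otherwise all peers are in ring mode. Then $i$ receives $k$ exactly when one of $i,i-1,\dots,i-L$ is a seed, and it sends $G$ copies with probability $f/n$. In both situations the mean of $\pi_i(k)$ is $\bar u+\theta$, and the expected surplus is $0$.
- If $x_i^t$ is Good and row $i-1$ is not unanimous, then $X_k\le\beta-\theta-\bar u=0$.

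Applying Case 1 at $h'$ and averaging over $h'$ gives $\mathbb E'[X_k]\le0$. Under $\sigma_i$, row $i-1$ is unanimous, so $\mathbb E[X_k]=0$. ∎

### 4.3 Main Result

#### 4.3.1 Equilibrium without a Mediator

*Proof of Theorem 2.2.* In each lane, the terms $P_t$ with $t<t_0$ are determined by $h$. By Lemmas 4.4 and 4.5, $\sigma_i$ maximises the expected sum of the remaining terms. Adding the two lanes gives $\mathbb E'[U_i]\le\mathbb E[U_i]$. Since $i$ and $h$ were arbitrary, $\sigma$ is a belief-free equilibrium.

Suppose that $\sigma$ is followed from the start. In an epoch where all verdicts are Good, every peer runs the protocol and all scores vanish. No string is omitted, so $\tau=0$ and no standing changes. By induction, all verdicts are Good forever, and $\sigma$ implements fanout $f$. The average utility is

$$\bar u-\frac{1}{S_1}\sum_tC_t .$$

By Proposition 4.1(2), it lies in $[\bar u-2\kappa/M,\ \bar u]$. ∎

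#### 4.3.2 Equilibrium with a Mediator

*Proof of Theorem 2.3.* We use the mechanism of Section 3.4. By the hypotheses, $\rho+2\le M\le H/8$, so Proposition 4.1(1) applies.

**Feasibility.** Any traces yield a score in $[-A,0]$, and $AW_t\le(4AM/H)F_t\le\bar uF_t$. Hence $Z_i\ge0$. The report round has a discount factor at most $W_t/M\le4F_t/H$. Therefore

$$R_i\le\frac{8n\rho(\gamma+\alpha)}{H}F_t\le(\beta-\bar u)F_t,$$

and $Z_i\le\beta F_t$. So the delivery probabilities are well defined.

**Utility.** If everyone obeys, no report is sent and both lanes stay active. The profile implements fanout $f$, and each average utility is exactly $\bar u$.

**Incentives.** Fix $i$, $h$ and a lane, and leave out junk as before. Once the lane is stopped, the other peers send no copies of its events, and $i$ cannot affect the source's deliveries. Silence is then optimal. From the moment of stopping, it yields $Z_i$ in expectation.

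Suppose that the lane is active at $h$. Let $t_0$ be its first epoch whose closing report round is not in $h$. Payoffs from its earlier epochs are determined by $h$. Let $T\ge t_0$ be the epoch whose closing review stops the lane, with $T=\infty$ if there is none.

For $t_0\le t\le T$, the other peers respond truthfully. So the source's information gives the true score $s_i(K_t)$, and this score is $0$ for $t<T$. Peer $i$ can pay for a report only in the review that closes $T$, and $R_i$ in (3) refunds that cost. Its expected payoff from the epochs $t\ge t_0$ of the lane, including their closing reviews, is thus at most

$$\bar u\,(W_{t_0}+F_{t_0})+\sum_{t\ge t_0}\mathbb E'\Big[\mathbf 1[t\le T]\Big(\sum_{k\in E_t}w_k\big(\pi_i(k)-\bar u\big)+W_t\,s_i(K_t)\Big)\Big],$$

with equality under $\sigma_i$. We show that $\sigma_i$ maximises each summand.

If $K_{t_0}$ was drawn in $h$, the summand for $t_0$ is determined by $h$. In every other summand we may average over $K_t$. The inner expression then becomes

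$$\sum_{k\in E_t}w_k\big(\beta\,\mathit{early}-\gamma\,\mathit{due}-\gamma\,\mathit{extra}-\bar u\big).$$

For $t=t_0$, the indicator equals $1$, and Lemma 4.3 shows that $\sigma_i$ maximises the expectation.

For $t>t_0$, the indicator is determined before epoch $t$ begins. Condition on the history at that time. If the lane is still active, the expression has mean $0$ under $\sigma_i$. By Lemma 4.3, it has mean at most $0$ under $\sigma_i'$. So the summand is at most $0$, and it equals $0$ under $\sigma_i$.

Adding the two lanes completes the proof. ∎

#### 4.3.3 Necessity

*Proof of Theorem 2.4.* Put $u_0=\beta f/n$ for an oblivious source, and $u_0=0$ for a mediator. A peer that sends nothing obtains at least $u_0$ per event in expectation.

Let $r^*$ be the largest age below $\rho$ at which a first reception has positive probability under the protocol. It exists because seeds receive at age $1$. No first reception occurs at age $r^*+2$ or later. Either those ages exceed $\rho$, or nobody first receives at age $r^*+1$, and the process has ended.

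Fix a peer $i$. Let $B$ be the event that $i$ first receives event $\nu$, the last of the first stage, at age $r^*$. Peer $i$ observes $B$, and $\Pr[B]>0$. Consider the rounds after this reception, conditional on $B$.

In equilibrium, $i$ pays $\gamma f$ to relay event $\nu$. It gains nothing more in the first stage, since all earlier events now have age at least $r^*+2$. The events of later stages have total weight $H$, and their dissemination is independent of $B$. So its continuation utility is at most $\bar uH-\gamma f$.

If it instead falls silent forever when $B$ occurs, it obtains at least $u_0H$. Nash Equilibrium therefore requires $(\bar u-u_0)H\ge\gamma f$. ∎

## 5. Discussion

A mediator enlarges the range of sustainable fanouts by exactly those with $0<\bar u(f)\le\beta f/n$. For these, a free-rider does at least as well on the copies that come straight from the source, so the source itself has to take part in punishments.

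The exact utility in Theorem 2.3 comes from moving all monitoring traffic on the equilibrium path to the mediator, which sends each peer a target set per event. It could instead draw one set per peer for a whole epoch. The same proof then gives an equilibrium with utility exactly $\bar u$ and mediator traffic of $O(\log H/H)$ monitoring bits per event. The events of an epoch would no longer spread independently.

Like other belief-free constructions, ours relies on exact indifference, and so on common knowledge of the costs and benefits. We do not treat collusion, message loss, or a hard limit of $f$ copies per event during punishments.

Two quantitative questions remain open for an oblivious source. As $g\to0$, we need $H$ of order $g^{-2}\log(1/g)$, while Theorem 2.4 requires only order $g^{-1}$. We also do not know whether the loss $O(\log H/H)$ is optimal.

## Appendix A. Dissemination Model

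*Proof of Lemma 3.1.* Write $\varphi(L)=\beta(1-m(L))-\gamma fL/n$.

If $f=n-1$, then $m(1)=0$. Since $q^-\ge f/n\ge1/n$, we get $\varphi(1)=\beta-\gamma f/n\ge\bar u$.

Now let $f\le n-2$. Let $N$ be the number of peers that relay a given event under the protocol, so that $\mathbb E[N]=nq^-$. Let $N'\le n-1$ be the same quantity in a system of $n-1$ peers, with the same $f$ and $\rho$. We show that

$$\mathbb E[m(N')]\le1-q\qquad\text{and}\qquad\mathbb E[N']\le nq^-.\tag{5}$$

Together these give $\mathbb E[\varphi(N')]\ge\beta q-\gamma fq^-=\bar u$, so some value of $N'$ can serve as $L$.

**First inequality.** An execution on $n$ peers that never reaches peer $i$ is also an execution on the other $n-1$ peers, and conversely. Suppose that $z$ peers relay in it. The ratio of its probabilities in the larger and the smaller system is

$$\frac{\binom{n-1}{f}}{\binom nf}\left(\frac{\binom{n-2}{f}}{\binom{n-1}{f}}\right)^{z}=\Big(1-\frac fn\Big)\Big(1-\frac f{n-1}\Big)^{z}.$$

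Summing over these executions gives

$$1-q=\Big(1-\frac fn\Big)\,\mathbb E\Big[\Big(1-\frac f{n-1}\Big)^{N'}\Big].$$

Given that $j\ge1$ specified peers are not seeds, a further peer is not a seed with probability $1-f/(n-j)\le1-f/(n-1)$. Hence

$$m(z)\le\Big(1-\frac fn\Big)\Big(1-\frac f{n-1}\Big)^z,$$

which proves the first inequality in (5).

**Second inequality.** Reveal the target sets one relaying peer at a time, in order of first reception. Let $I_z$ be the number of informed peers once $z$ sets have been revealed. The next sender is itself informed, so $I_z-1$ of its $n-1$ possible targets are informed. We may therefore generate the process by

$$I_0=f,\qquad I_{z+1}=1+\big|\{1,\dots,I_z-1\}\cup T_{z+1}\big|,$$

where the $T_z$ are independent uniform $f$-subsets of $\{1,\dots,n-1\}$. We use this recursion for all $z\ge0$. The sequence $I_z$ is non-decreasing. The number $a_r$ of peers informed by age $r$ satisfies $a_0=0$ and $a_{r+1}=I_{a_r}$, and $N=a_{\rho-1}$.

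Define $I_z'$ and $a_r'$ in the same way for the smaller system, from sets $T_z'$ coupled as follows. If $n-1\notin T_z$, let $T_z'=T_z$. Otherwise, replace the element $n-1$ by a uniform element of $\{1,\dots,n-2\}\setminus T_z$. By symmetry, $T_z'$ is a uniform $f$-subset of $\{1,\dots,n-2\}$.

We claim that $I_z'\le I_z$ for all $z$. This holds for $z=0$; suppose that it holds for $z$. If $I_z=n$, then $I_{z+1}=n\ge I_{z+1}'$. Otherwise $n-1\notin\{1,\dots,I_z-1\}$, so the replacement cannot enlarge the union, and

$$I_{z+1}'\le1+\big|\{1,\dots,I_z-1\}\cup T_{z+1}'\big|\le I_{z+1}.$$

This proves the claim. Induction on $r$ now gives

$$a_{r+1}'=I'_{a_r'}\le I_{a_r'}\le I_{a_r}=a_{r+1}.$$

Thus $N'\le N$ in this coupling, which proves the second inequality in (5). ∎
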